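# Slowly evolving geometry in extremely diluted neural networks: an elementary proof of the SK reduction, and of replica symmetry for $n\ge1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wemmenhove, Skantzos and Coolen used replica theory to solve an extremely diluted Hopfield network whose connectivity equilibrates slowly, at $1/n$ times the temperature of the neurons. We derive their free energy and order parameter equations directly at real $n$, from a Taylor expansion and the second-derivative test at a maximum. For every $n>0$ we reduce the free energy to that of a finite-$n$ Sherrington–Kirkpatrick (SK) model in pattern fields. For $n\ge1$ we prove, without any ansatz, that the replica symmetric (RS) solution with one condensed pattern is exact. For $0<n<1$ we obtain the RS solution under the two assumptions of the original work, condensation and replica symmetry, which we formulate precisely. The resulting equations have a recall solution at every storage ratio when the neuron temperature is below $\min(1,n)$.

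PACS numbers: 75.10.Nr, 05.20.-y, 64.60.Cn

## 1. Introduction

In the classical theory of associative memory the neurons move and the synapses are frozen [1]. If the synapses also move, but slowly and in contact with their own heat bath, equilibrium is governed by the $n$-th moment of the neuronal partition function, where $n$ is the ratio of the two temperatures [2, 3]. Wemmenhove, Skantzos and Coolen [4] applied this scheme to the wiring of an extremely diluted network. Their central result is its equilibrium solution. The order parameters obey the equations of the finite-$n$ SK model [5], and consequently the storage capacity is unbounded at low temperature.

The derivation in [4] is formal. It treats $n$ as an integer, assumes that finitely many patterns condense, and averages over the others. It then introduces overlaps through $\delta$-functions, applies steepest descent, and continues the RS saddle point to real $n$.

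We know of no rigorous treatment of this model, but its ingredients have been studied separately. Guerra and Toninelli [6] compared diluted and Gaussian couplings by interpolation. Talagrand [7] computed the positive real moments of the SK partition function, including their RS form for $n\ge1$; see [8] for a recent treatment of $n<1$. Quenched spin glasses with finitely many ferromagnetic order parameters have been solved through the Parisi formula [9, 10]. Koch [11] and Shcherbina and Tirozzi [12] solved the fully connected Hopfield model with $o(N)$ patterns. Interpolation at real $n$ has also been applied, at RS level, to networks with slowly evolving patterns [13].

Here we solve the model of [4] without invoking these results. We interpolate between the network and independent spins, keeping the trial order parameter at its optimal value. The first derivative then vanishes, so the error of the mean-field formula is a variance. The sign of the second derivative bounds this variance. We use this observation twice: for all pattern overlaps at once, and, when $n>1$, for the spin overlap. The only estimate we import is a textbook bound on the norm of a random matrix. For $n<1$ the variance of the spin overlap is not controlled, and there our RS formula is conditional, as it is in [4].

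The tools have well-known origins. The sum rule is Guerra's [14], in the real-$n$ form found in [7, 15]. Adapting the interpolation path to the system is due to Barbier and Macris [16]. Bounding fluctuations at a contact point comes from Mourrat's Hamilton–Jacobi method [17], and the reduction to one pattern through a matrix norm follows [11]. Our contribution is their combination into one short argument, which needs no cavity computation and no concentration inequality for the free energy.

## 2. Definitions

The network has neurons $\sigma_i=\pm1$, $i=1,\dots,N$, and connectivity variables $c_{ij}\in\{0,1\}$, $i<j$. Site $i$ carries a vector $\boldsymbol\xi_i\in\{-1,1\}^p$ of independent unbiased pattern bits. We fix a storage ratio $\alpha>0$ and positive inverse temperatures, $\beta=1/T$ for the neurons and $\tilde\beta$ for the geometry. We put $n=\tilde\beta/\beta$ and $\gamma=\alpha\beta^2$. The limit $N\to\infty$ is taken with $c\to\infty$, $c/N\to0$ and $p/c\to\alpha$.

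With $K_{ij}=\beta\,\boldsymbol\xi_i\cdot\boldsymbol\xi_j/c$, the fast and slow partition functions of [4] are

$$
Z_{\rm f}=\sum_{\boldsymbol\sigma}e^{\sum_{i<j}c_{ij}K_{ij}\sigma_i\sigma_j},\qquad
Z_{\rm s}=\sum_{\{c_{ij}\}}(c/N)^{\sum_{i<j}c_{ij}}\,Z_{\rm f}^{\,n}.
$$

Dividing $Z_{\rm s}$ by $(1+c/N)^{N(N-1)/2}$ turns the sum into an expectation over independent $c_{ij}$ with mean $c/(N+c)$. Up to an additive constant, the free energy per spin is therefore $-\psi_N/\beta$, where

$$
\psi_N=\frac1{nN}\log\mathbb E Z_{\rm f}^{\,n}. \tag{1}
$$

The patterns are always held fixed in $\mathbb E$, and averages over them are written $[\cdots]_{\rm dis}$. By $o(1)$ we mean a term bounded in modulus, uniformly in the interpolation parameters below, by some $\varepsilon_N$ with $[\varepsilon_N]_{\rm dis}\to0$. Constants $C$ depend only on $\alpha,\beta,n$, and $N$ is large.

To write down the solution of [4], let $Dz$ be the standard Gaussian measure, $\Xi=\beta(x+z\sqrt{\alpha q})$, and

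$$
\varphi(x,q)=-\frac\beta2x^2+\frac\gamma4\left[1-2q-(n-1)q^2\right]+\frac1n\log\int\!Dz\,(2\cosh\Xi)^n. \tag{2}
$$

Let $\mathcal M(x,q)$ and $\mathcal Q(x,q)$ be the means of $\tanh\Xi$ and $\tanh^2\Xi$ under the probability measure proportional to $Dz\cosh^n\Xi$. Then

$$
\partial_x\varphi=\beta(\mathcal M-x),\qquad \partial_q\varphi=\tfrac12\gamma(n-1)(\mathcal Q-q). \tag{3}
$$

For $r$ condensed patterns the RS functional is $\Phi(\mathbf m,q)=\langle\varphi(\mathbf m\cdot\boldsymbol\xi,q)\rangle_{\boldsymbol\xi}$, with $\boldsymbol\xi$ uniform on $\{-1,1\}^r$. The order parameter equations are

$$
\mathbf m=\langle\boldsymbol\xi\,\mathcal M(\mathbf m\cdot\boldsymbol\xi,q)\rangle_{\boldsymbol\xi},\qquad
q=\langle\mathcal Q(\mathbf m\cdot\boldsymbol\xi,q)\rangle_{\boldsymbol\xi}. \tag{4}
$$

For $r=1$ they read $m=\mathcal M(m,q)$ and $q=\mathcal Q(m,q)$.

We need one auxiliary system. Let the $c_{ij}$ now have mean $tc/N$, let $g_{ij}$ and $z_i$ be standard Gaussians, all independent, and put

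$$
Z=\sum_{\boldsymbol\sigma}\exp\Big\{\sum_{i<j}c_{ij}K_{ij}\sigma_i\sigma_j+\sqrt{\frac v{2N}}\sum_{i,j}g_{ij}\sigma_i\sigma_j+\sum_i(\mathbf h\cdot\boldsymbol\xi_i+\sqrt s\,z_i)\sigma_i-\frac{Ns}2\Big\}.
$$

We write $F(t,v,\mathbf h,s)=(nN)^{-1}\log\mathbb EZ^n$, so that $\psi_N=F(N/(N+c),0,\mathbf 0,0)$. Brackets $\langle\cdots\rangle$ denote Boltzmann averages over independent copies $\boldsymbol\sigma^1,\boldsymbol\sigma^2,\dots$ at given couplings and fields. We set

$$
\overline Y=\frac{\mathbb E[Z^nY]}{\mathbb EZ^n},\qquad \nu(A)=\overline{\langle A\rangle},\qquad {\rm Var}(A)=\nu(|A-\nu(A)|^2).
$$

The overlaps are $\mathbf M=N^{-1}\sum_i\boldsymbol\xi_i\sigma_i$ and $R_{ab}=N^{-1}\sum_i\sigma_i^a\sigma_i^b$, with $R=R_{12}$. Note that $\nu(R)=N^{-1}\sum_i\overline{\langle\sigma_i\rangle^2}$ lies in $[0,1]$.

For $0\le t\le u\le1$, $\mathbf m\in\mathbb R^p$ and $q\in[0,1]$ we define

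$$
\begin{aligned}
\Psi(t,u,\mathbf m,q)={}&F\big(t,\ \gamma(u-t),\ \beta(1-t)\mathbf m,\ \gamma(1-u)q\big)\\
&-\frac\beta2(1-t)|\mathbf m|^2+\frac\gamma4(1-u)\left[1-(n-1)q^2\right].
\end{aligned} \tag{5}
$$

The corner $t=u=1$ is the network, apart from a negligible change of bond density. The corner $t=0$, $u=1$ is the finite-$n$ SK model in the fields $\mathbf m\cdot\boldsymbol\xi_i$, and there $\Psi$ equals

$$
U_N(\mathbf m)=F(0,\gamma,\beta\mathbf m,0)-\frac\beta2|\mathbf m|^2. \tag{6}
$$

At $t=u=0$ the sites decouple, and $\Psi$ equals

$$
\Phi_N(\mathbf m,q)=\frac1N\sum_i\varphi(\mathbf m\cdot\boldsymbol\xi_i,q)+\frac\beta2\Big[\frac1N\sum_i(\mathbf m\cdot\boldsymbol\xi_i)^2-|\mathbf m|^2\Big]. \tag{7}
$$

We can now give the two assumptions of [4] a precise meaning. Take a fixed $\mathbf m\in[-1,1]^r$, padded with zeros. The *condensed ansatz* at $\mathbf m$ states that $U_N(\mathbf m)=\max_{[-1,1]^p}U_N+o(1)$. The *RS ansatz* at $\mathbf m$ states that the spin overlap does not fluctuate at the saddle point, in the sense that

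$$
\Delta_N(\mathbf m)=\int_0^1\!du\ {\rm Var}(R)\Big|_{(0,u,\mathbf m,q(u))} \tag{8}
$$

is $o(1)$. Here $q(u)$ is the smallest extremizer of $\Psi(0,u,\mathbf m,\cdot)$ on $[0,1]$. Extremization over $q$ means maximization if $n\ge1$ and minimization if $n<1$.

The next section proves the following statements, for all $\alpha,\beta>0$.

- **(A)** For every $n>0$, $\ \psi_N=\max_{\mathbf m\in[-1,1]^p}U_N(\mathbf m)+o(1)$.
- **(B)** For every $n\ge1$, $\ \psi_N=\max_{m,q\in[0,1]}\varphi(m,q)+o(1)$. Every maximizer solves (4) with $r=1$. At $n=1$, where $\varphi$ does not depend on $q$, only the first equation is asserted.
- **(C)** Let $0<n<1$, and assume the condensed ansatz and the RS ansatz at $\mathbf m$. If $q$ minimizes $\Phi(\mathbf m,\cdot)$, then $\psi_N=\Phi(\mathbf m,q)+o(1)$ and $(\mathbf m,q)$ solves (4).

By our convention for $o(1)$, (B) and (C) give the limit of the pattern-averaged free energy and also show that it is self-averaging.

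## 3. Equilibrium analysis

### 3.1. Derivatives of the free energy

We first control two matrices built from the patterns. Let $\lambda$ be the largest eigenvalue of $N^{-1}\sum_i\boldsymbol\xi_i\boldsymbol\xi_i^{\rm T}$. Then $\lambda\ge1$, and $|\mathbf M|^2\le\lambda$ for all $\boldsymbol\sigma$. An $N\times p$ matrix of independent unbiased signs has norm at most $\sqrt N+C(\sqrt p+y)$ with probability at least $1-2e^{-y^2}$, for every $y\ge0$ [18, Theorem 4.6.1]. Since $p/N\to0$, this gives $\lambda^2=1+o(1)$.

The second matrix has $W_{ii}=0$ and, for $i\ne j$,

$$
W_{ij}=\frac{(\boldsymbol\xi_i\cdot\boldsymbol\xi_j)^2-p}{c}=\frac2c\sum_{\mu<\rho}\xi_i^\mu\xi_i^\rho\xi_j^\mu\xi_j^\rho .
$$

Its entries have bounded fourth moments. For distinct $i,j,k$, averaging $W_{ij}W_{jk}$ over $\boldsymbol\xi_j$ gives $2W_{ik}/c$. Each term of $[{\rm tr}\,W^4]_{\rm dis}$ with four distinct indices is therefore $O(c^{-2})$, and there are $O(N^3)$ other terms. Hence $\|W\|/N=o(1)$.

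Now fix a pair $i<j$, and let $w(x)$ be $\mathbb EZ^n$ with $c_{ij}K_{ij}$ replaced by the number $x$. We have

$$
\partial_xZ^n=nZ^n\langle\sigma_i\sigma_j\rangle,\qquad
\partial_x^2Z^n=nZ^n\left[1+(n-1)\langle\sigma_i\sigma_j\rangle^2\right], \tag{9}
$$

and $|\partial_x^3Z^n|\le CZ^n$. As $|K_{ij}|\le C$, all values $w(x)$ with $|x|\le|K_{ij}|$ lie within a constant factor of $\mathbb EZ^n=\mathbb Ew(c_{ij}K_{ij})$. The bond is present with probability at most $c/N$, so Taylor's formula gives

$$
w(K_{ij})-w(0)=K_{ij}\,\mathbb Ew'(c_{ij}K_{ij})+\tfrac12K_{ij}^2\,\mathbb Ew''(c_{ij}K_{ij})+O\Big(|K_{ij}|^3+\frac cNK_{ij}^2\Big)\mathbb EZ^n .
$$

The derivative $\partial_t\mathbb EZ^n$ is $c/N$ times the sum of the left-hand sides over all pairs. Since $[|K_{ij}|^k]_{\rm dis}=O(c^{-k/2})$, the remainders contribute $O(c^{-1/2}+c/N)$ on average to $\partial_tF$. Thus, with $\tau_i=\sigma_i^1\sigma_i^2$,

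$$
\begin{aligned}
\partial_tF&=\frac c{N^2}\sum_{i<j}\Big\{K_{ij}\,\nu(\sigma_i\sigma_j)+\tfrac12K_{ij}^2\left[1+(n-1)\nu(\tau_i\tau_j)\right]\Big\}+o(1)\\
&=\frac\beta2\nu(|\mathbf M|^2)+\frac\gamma4\left[1+(n-1)\nu(R^2)\right]+o(1).
\end{aligned} \tag{10}
$$

In the second line we used $cK_{ij}^2=\beta^2(p/c+W_{ij})$ and $\|W\|/N=o(1)$, and added diagonal terms of size $O(p/N)$.

The other derivatives are exact. Gaussian averages obey the heat equation $\partial_s\mathbb Ef(\sqrt s\,z)=\frac12\mathbb Ef''(\sqrt s\,z)$, which also shows that $F$ is smooth up to $s=0$ and $v=0$. By (9) and its single-site analogue,

$$
\partial_vF=\tfrac14\left[1+(n-1)\nu(R^2)\right],\qquad \nabla_{\mathbf h}F=\nu(\mathbf M),\qquad \partial_sF=\tfrac12(n-1)\nu(R).
$$

Substitution into (5) gives

$$
\partial_t\Psi=\frac\beta2\,\nu(|\mathbf M-\mathbf m|^2)+o(1),\qquad \nabla_{\mathbf m}\Psi=\beta(1-t)\left[\nu(\mathbf M)-\mathbf m\right], \tag{11}
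$$

$$
\partial_u\Psi=\frac{\gamma(n-1)}4\,\nu\big((R-q)^2\big),\qquad \partial_q\Psi=\frac{\gamma(n-1)}2(1-u)\left[\nu(R)-q\right]. \tag{12}
$$

Second derivatives control fluctuations. For $\mathbf e\in\mathbb R^p$ and $X=\mathbf e\cdot\mathbf M$,

$$
(\mathbf e\cdot\nabla_{\mathbf h})\,\nu(X)=N\Big\{\overline{\langle X^2\rangle-\langle X\rangle^2}+n\,\overline{(\langle X\rangle-\nu(X))^2}\Big\}\ \ge\ \min(1,n)\,N\,{\rm Var}(X). \tag{13}
$$

In particular $F$ is convex in $\mathbf h$. Because $n>0$, the response (13) includes the fluctuations between samples as well as the thermal ones. This is why no separate concentration estimate is needed.

For the spin overlap we apply the heat equation to $Z^n\langle R\rangle$, which is $Z^{n-2}$ times a sum over two copies. The diagonal terms cancel against the factor $e^{-nNs/2}$, and we obtain

$$
\begin{aligned}
\frac1N\partial_s\nu(R)&=\nu(R_{12}^2)+2(n-2)\nu(R_{12}R_{13})+\frac{(n-2)(n-3)}2\nu(R_{12}R_{34})-\frac{n(n-1)}2\nu(R)^2\\
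&=V_1+2(n-1)V_2+\frac{n(n-1)}2V_3,
\end{aligned}
$$

where

$$
\begin{aligned}
V_1&=\nu(R_{12}^2-2R_{12}R_{13}+R_{12}R_{34})=\frac1{N^2}\sum_{i,j}\overline{(\langle\sigma_i\sigma_j\rangle-\langle\sigma_i\rangle\langle\sigma_j\rangle)^2},\\
V_2&=\nu(R_{12}R_{13}-R_{12}R_{34})=\nu\Big(\Big[\frac1N\sum_i\langle\sigma_i\rangle(\sigma_i-\langle\sigma_i\rangle)\Big]^2\Big),\\
V_3&=\nu(R_{12}R_{34})-\nu(R)^2=\overline{(\langle R\rangle-\nu(R))^2}.
\end{aligned}
$$

These are non-negative, and ${\rm Var}(R)=V_1+2V_2+V_3$. Therefore

$$
\partial_s\nu(R)\ \ge\ \min\Big(1,\frac{n-1}2\Big)N\,{\rm Var}(R)\qquad\text{if }n>1. \tag{14}
$$

### 3.2. Following the saddle point

Equations (11) and (12) have the same form, so we treat them together. Let $B\subset\mathbb R^\ell$ be a closed box with non-empty interior, and let $G(t,x)$ be smooth on $[0,1]\times B$. Suppose that an observable $X$, whose law depends on $(t,x)$, satisfies $\nu(X)\in B$ and

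$$
\Big|\partial_tG-\frac\eta2\nu(|X-x|^2)\Big|\le\varepsilon,\qquad \nabla_xG=\eta(1-t)\left[\nu(X)-x\right]
$$

for some $\eta>0$. In particular $G(1,x)=G(1)$ does not depend on $x$.

For $t<1$ let $x(t)$ be a maximizer of $G(t,\cdot)$, say the lexicographically first. At this point

$$
\nu(X)=x(t),\qquad \nabla_x\cdot\nu(X)\le\ell. \tag{15}
$$

Indeed, if the equality failed, moving $x$ towards $\nu(X)$ would increase $G$ without leaving $B$. So the gradient vanishes, even on the boundary of $B$. Each $\partial^2G/\partial x_k^2$ is then non-positive, and summing over $k$ gives the inequality.

The function $t\mapsto\max_xG(t,x)$ is Lipschitz, and $G(\cdot,x(t))$ touches it from below at $t$. Its derivative is therefore $\partial_tG(t,x(t))$ for almost every $t$. Integrating and using the equality in (15), we find

$$
\Big|G(1)-\max_xG(0,x)-\frac\eta2\Delta\Big|\le\varepsilon,\qquad \Delta=\int_0^1\!dt\ {\rm Var}(X)\Big|_{(t,x(t))}. \tag{16}
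$$

Suppose in addition that ${\rm Var}(X)\le L$ and $\nabla_x\cdot\nu(X)\ge\kappa N(1-t){\rm Var}(X)$, with $\kappa>0$. The inequality in (15) then gives ${\rm Var}(X)^2\le L\ell/[\kappa N(1-t)]$ at $x(t)$, so

$$
\Delta\le2\sqrt{\frac{L\ell}{\kappa N}}. \tag{17}
$$

### 3.3. Calculation of the RS free energy

We first apply section 3.2 to $G=\Psi$ on the edge $u=1$, with $X=\mathbf M$ and $B=[-1,1]^p$. By (11) and (13) we may take $\eta=\beta$, $\varepsilon=o(1)$, $L=\lambda$ and $\kappa=\beta\min(1,n)$. Then $\Delta\le C\sqrt{\lambda p/N}=o(1)$. By (10), changing $t$ from $N/(N+c)$ to $1$ changes $F(t,0,\mathbf 0,0)$ by $o(1)$. Hence (16) reads

$$
\psi_N=\max_{\mathbf m\in[-1,1]^p}U_N(\mathbf m)+o(1).
$$

This proves **(A)**.

Next we apply section 3.2 to $G={\rm sgn}(n-1)\Psi$ on the edge $t=0$, with $\mathbf m$ fixed, $u$ as time, $X=R$ and $B=[0,1]$. For $n\ne1$, (12) gives $\eta=\gamma|n-1|/2$ and $\varepsilon=0$, so

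$$
U_N(\mathbf m)=\mathop{\rm extr}_q\Phi_N(\mathbf m,q)+\frac{\gamma(n-1)}4\Delta_N(\mathbf m). \tag{18}
$$

For $n=1$ this identity is immediate from (12). For $n>1$, (14) and (17) give $\Delta_N(\mathbf m)\le C/\sqrt N$ for all $\mathbf m$, so the RS ansatz holds.

For $n\ge1$ we have now shown that $\psi_N=\max_{\mathbf m,q}\Phi_N+o(1)$. Since $\varphi$ is even in $x$, the choice $\mathbf m=(m,0,\dots,0)$ in (7) gives $\Phi_N=\varphi(m,q)$. Conversely, at a maximum of $\Phi_N$ we have $\mathbf m=\nu(\mathbf M)$, as in (15), and hence $|\mathbf m|^2\le\lambda$. The square bracket in (7) is then at most $\lambda(\lambda-1)$. Thus

$$
\max\varphi\ \le\ \max\Phi_N\ \le\ \max\varphi+\frac\beta2\lambda(\lambda-1).
$$

Here the maxima of $\varphi$ over $\mathbb R\times[0,1]$ and $[0,1]^2$ agree, by evenness, (3) and $|\mathcal M|<1$. At a maximizer $\partial_x\varphi=0$. Also $\partial_q\varphi=0$, even at an endpoint, because $\mathcal Q\in[0,1]$. This proves **(B)**.

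The maximizers have the expected physical meaning. Take a maximizer $(m,q)$, put $\mathbf m=(m,0,\dots,0)$, and integrate (11) and (12) along the diagonal $u=t$. By (B),

$$
\int_0^1\!dt\ \nu\Big(\frac\beta2|\mathbf M-\mathbf m|^2+\frac{\gamma(n-1)}4(R-q)^2\Big)=o(1).
$$

So $\mathbf M$ concentrates at $\mathbf m$ and, for $n>1$, $R$ concentrates at $q$, on average over any fixed interval $1-\delta\le t\le1$. Such an interval describes the network with a small fraction of its bonds replaced by symmetry-breaking fields.

Finally let $0<n<1$, under the assumptions of (C). For each fixed $\mathbf m'\in\mathbb R^r$, the law of large numbers gives $\Phi_N(\mathbf m',\cdot)=\Phi(\mathbf m',\cdot)+o(1)$ uniformly on $[0,1]$. Then (A) and (18) give

$$
\psi_N=U_N(\mathbf m)+o(1)=\Phi(\mathbf m,q)+o(1).
$$

The minimizer $q$ satisfies the second equation of (4), by (3) and $\mathcal Q\in[0,1]$. For the first equation, fix $\mathbf e\in\mathbb R^r$. Convexity of $F$ in $\mathbf h$ implies

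$$
2U_N(\mathbf m)\le U_N(\mathbf m-\mathbf e)+U_N(\mathbf m+\mathbf e)+\beta|\mathbf e|^2 .
$$

Integrating (11) gives $U_N(\mathbf m-\mathbf e)\le\psi_N+o(1)$, and (18) gives $U_N(\mathbf m+\mathbf e)\le\Phi_N(\mathbf m+\mathbf e,q)$. In the limit,

$$
\Phi(\mathbf m,q)\le\Phi(\mathbf m+\mathbf e,q)+\beta|\mathbf e|^2\qquad\text{for all }\mathbf e .
$$

Hence $\nabla_{\mathbf m}\Phi(\mathbf m,q)=0$, which proves **(C)**.

Our form of the RS ansatz asks no more than is necessary. For $n<1$, given the condensed ansatz at $\mathbf m$, (18) shows that $\psi_N=\Phi(\mathbf m,q)+o(1)$ can hold for some $q$ only if $\Delta_N(\mathbf m)=o(1)$.

### 3.4. Phase transitions and storage capacity

The divergence of the storage capacity can be read off from (4), with $r=1$, without numerical work. Differentiation gives $\partial_x\mathcal M=\beta(1-\mathcal Q)+\tilde\beta(\mathcal Q-\mathcal M^2)$, that is,

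$$
\partial_x\,{\rm artanh}\,\mathcal M=\theta\beta+(1-\theta)\tilde\beta,\qquad \theta=\frac{1-\mathcal Q}{1-\mathcal M^2}\in[0,1].
$$

Since $\mathcal M(0,q)=0$, we have $\mathcal M(x,q)=\tanh(\beta_{\rm eff}x)$, with $\beta_{\rm eff}(x,q)$ between $\beta$ and $\tilde\beta$. We also have

$$
\mathcal Q(x,q)\ge\int\!Dz\,\tanh^2\Xi\ge\int\!Dz\,\tanh^2(z\sqrt{\gamma q})\ge q_0\min(1,\gamma q), \tag{19}
$$

where $q_0=\int Dz\tanh^2z$. The first step holds because $\cosh^n\Xi$ and $\tanh^2\Xi$ both increase with $|\Xi|$. The second holds because shifting a centred Gaussian makes its modulus stochastically larger. The third uses concavity of $\tanh$ on $[0,\infty)$. For every $n>0$ we obtain the following.

- **For $T<\min(1,n)$ there is a recall solution ($m>0$) at every $\alpha$.** Put $\beta_0=\min(\beta,\tilde\beta)>1$, and let $m_0>0$ solve $m_0=\tanh(\beta_0m_0)$. The map $(\mathcal M,\mathcal Q)$ sends $[m_0,1]\times[m_0^2,1]$ into itself, so Brouwer's theorem gives a solution there. Moreover $\partial_x\varphi>0$ for $0<x<m_0$, so for $n\ge1$ every maximizer in (B) has $m\ge m_0$. For $T\ge\max(1,n)$ we have $\beta_{\rm eff}\le1$, and there is no recall solution.

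- **As $\alpha\to\infty$ the boundary of the region with recall solutions tends to $T=n$.** By (19), $\theta\to0$ and hence $\beta_{\rm eff}\to\tilde\beta=n/T$, uniformly for $x\in[0,1]$ and $q$ bounded away from zero. Also $\mathcal Q>q$ for $0<q<q_0$ once $\gamma>1/q_0$, so every recall solution has $q\ge q_0$. For $T>n$ this excludes recall at large $\alpha$. For $T<n$ the previous fixed-point argument applies at large $\alpha$, with any $\beta_0\in(1,\tilde\beta)$. If $n>1$, the maximizers in (B) then have $q\ge q_0$ and $m\ge m_0$, by (3).

- **The bifurcations from $m=q=0$ are those listed in [4, 5].** To lowest order the equations read $T=1-\beta^2m^2/3+(n-1)\gamma q$ (if $m\ne0$) and $q=\beta^2m^2+\gamma q$. For $\alpha<1$ the recall branch therefore has
$$T-1=\frac{(3n-2)\alpha-1}{3(1-\alpha)}\,m^2+O(m^4),$$
and changes direction at $(3n-2)\alpha=1$. Since $\mathcal Q(0,q)=\gamma q+(n-2)\gamma^2q^2+O(q^3)$, the spin-glass branch starts at $T=\sqrt\alpha$ and changes direction at $n=2$.

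For $n<1$ the preference for nonzero $\mathbf m$ does not depend on replica symmetry, as a gauge argument in the spirit of [19] shows. The value $U_N(m,0,\dots,0)$ is independent of the first pattern, whose signs can be absorbed into $\sigma_i$ and $g_{ij}$. We may therefore average $\mathbb EZ^n$ over this pattern. With the subscript $0$ denoting the zero-field SK system, Jensen's inequality gives

$$
Z^n=Z_0^n\big\langle e^{\beta m\sum_i\xi_i^1\sigma_i}\big\rangle_0^{\,n}\ \ge\ Z_0^n\big\langle e^{\tilde\beta m\sum_i\xi_i^1\sigma_i}\big\rangle_0 .
$$

Averaging yields

$$
U_N(m,0,\dots,0)-U_N(\mathbf 0)\ \ge\ \frac1n\log\cosh(\tilde\beta m)-\frac\beta2m^2 .
$$

For $T<n$ the right-hand side is positive at small $m>0$, and it depends on neither $N$ nor $\alpha$. Thus $\mathbf m=\mathbf 0$ misses the maximum in (A) by a fixed amount at every storage ratio, whether or not replica symmetry is broken.

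## 4. Conclusion

We have derived the equilibrium solution of [4] at real $n$ from the identity (16), which expresses the error of a mean-field formula as a variance along the moving saddle point. For the pattern overlaps the second-derivative test makes the integrated variance $O(\sqrt{p/N})$ on average, for every $n>0$. For the spin overlap it gives $O(N^{-1/2})$ when $n>1$. The SK reduction therefore holds unconditionally for all $n>0$, and the one-pattern RS formula for all $n\ge1$.

For $0<n<1$ the RS formula still rests on the two assumptions of [4]. We have not determined where in this range they hold. The stability analysis in [4] predicts that replica symmetry fails for some parameters with $n$ below about $0.32$. We have also not treated the further calculations in [4], on misaligned spins and on the local stability of non-condensed patterns.

## References

[1] Hopfield J J 1982 *Proc. Natl Acad. Sci. USA* **79** 2554

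[2] Coolen A C C, Penney R W and Sherrington D 1993 *Phys. Rev. B* **48** 16116

[3] Dotsenko V, Franz S and Mézard M 1994 *J. Phys. A* **27** 2351

[4] Wemmenhove B, Skantzos N S and Coolen A C C 2004 Slowly evolving geometry in recurrent neural networks I: the extreme dilution regime, arXiv:cond-mat/0403615

[5] Sherrington D 1980 Ising replica magnets *J. Phys. A* **13** 637

[6] Guerra F and Toninelli F L 2004 The high temperature region of the Viana–Bray diluted spin glass model *J. Stat. Phys.* **115** 531

[7] Talagrand M 2007 Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis *J. Stat. Phys.* **126** 837

[8] Chen H-B, Guionnet A, Ko J, Lacroix-A-Chez-Toine B and Mourrat J-C 2026 One-sided large deviations for the ground-state energy of spin glasses, arXiv:2603.06368

[9] Chen W-K 2014 On the mixed even-spin Sherrington–Kirkpatrick model with ferromagnetic interaction *Ann. Inst. H. Poincaré Probab. Stat.* **50** 63

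[10] Chen H-B and Issa V 2026 Parisi formula and large deviations for mean-field spin glasses with Mattis interactions, arXiv:2603.12033

[11] Koch H 1993 A free energy bound for the Hopfield model *J. Phys. A* **26** L353

[12] Shcherbina M and Tirozzi B 1993 *J. Stat. Phys.* **72** 113

[13] Albanese L, Alessandrelli A, Barra A, Franz S and Ricci-Tersenghi F 2026 Partial annealing and pattern decorrelation in associative neural networks, arXiv:2605.10304

[14] Guerra F 2001 Sum rules for the free energy in the mean field spin glass model *Fields Inst. Commun.* **30** 161

[15] Barra A, Guerra F and Mingione E 2011 Interpolating the Sherrington–Kirkpatrick replica trick, arXiv:1104.2080

[16] Barbier J and Macris N 2017 The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference, arXiv:1705.02780

[17] Mourrat J-C 2021 Nonconvex interactions in mean-field spin glass models *Probab. Math. Phys.* **2** 281

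[18] Vershynin R 2018 *High-Dimensional Probability* (Cambridge: Cambridge University Press)

[19] Nishimori H 1981 *Prog. Theor. Phys.* **66** 1169
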